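# LazyGrad: The Cheap Gradient Principle for Pure, Lazy, Infinite Dimensional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With mutable state, a gradient costs only a constant multiple of the function being differentiated. This paper asks whether that principle survives in a pure, lazy language, and gives two answers. For a single gradient it does. We give a pure reverse-mode transformation with constant overhead for higher-order call-by-need programs with recursive functions and infinite inputs. It yields an exact, pure implementation of lazy Hamiltonian Monte Carlo whose iterations cost a constant multiple of their likelihood evaluations. For a stream of gradients the principle fails. We exhibit a stream of log-likelihoods that a pure program computes on-line in $O(N)$ steps, but whose gradients take $\Omega(N\log N/(\log\log N)^2)$ steps for every pure, array-free program. The bound allows cyclic definitions, pointer equality and arbitrary piecewise analytic primitives. A pure numeric type matches it up to the doubly logarithmic factor.

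## 1 Introduction

Gradient-based inference is practical because gradients are cheap: all the partial derivatives of a function can be found at a constant multiple of the cost of evaluating it [1]. The usual algorithm records each arithmetic operation on a tape, and then adds contributions into mutable accumulators.

Lazy probabilistic programming [7] puts this principle under strain. A model is a pure function of an infinite tree of random seeds, and the sites that it reads are discovered only as it runs. Crăciun, Ong, Schrijvers and Staton [6] showed that Hamiltonian Monte Carlo (HMC) makes sense in this setting, because the gradient is finitely supported almost everywhere. They did not bound its cost, and they identify automatic differentiation (AD) as the apparent bottleneck in their mixture experiment.

**The problem: the cost of a gradient without mutation.** The existing methods fall into three groups.

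- *Sparse maps.* Every number carries its own gradient [2, 6]. This is pure and respects laziness, but it can square the running time (§2.1).
- *Tapes.* Reverse mode for functional languages reaches constant overhead by using mutable arrays or references [12, 18]. The array-free version in [18] loses a logarithmic factor, and the analysis there is for call-by-value.
- *Structural cotangents.* Derivatives are passed backwards in data that mirrors the values of the program [8, 15, 19]. The cost analysis of [19] is again for call-by-value, and uses mutation to remove its last logarithmic factors. A pure treatment of an array language is given in [11].

Two questions remain. Can a pure program differentiate a lazy one with constant overhead? And is a logarithmic loss ever forced, whatever the method?

**Our answer: one gradient is free, many are not.** If the backward pass may retrace the whole run, mutation is unnecessary. If a program prepares a shared structure once and then produces many outputs, their gradients can be asymptotically more expensive than the outputs themselves.

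**The results in a nutshell.**

1. **Cheap lazy gradients** (§3). A program that runs for $T$ steps has its gradient, and its exact set of visited sites, computed in $O(T)$ steps in the same pure language. In [6], the visited set is obtained by inspecting the run-time heap.
2. **Lazy HMC with constant overhead** (§4). The samplers lazyHMC1 and lazyHMC2 can be simulated exactly at a constant multiple of the cost of their likelihood evaluations, however long the chain has been running.
3. **No cheap streams of gradients** (§5). For minibatches of a sparse Gaussian model, the gradient has overhead $\Omega(\log N/(\log\log N)^2)$. This is a bound on all pure programs for the problem, whether or not they were produced by AD.
4. **A nearly matching numeric type** (§6). Overloading alone achieves logarithmic overhead, even for programs with cyclic definitions.

The closest published lower bound is due to Pippenger [16], for strict pure programs that permute opaque symbols on-line. Bird, Jones and de Moor [3] solved his problem in linear time using laziness. Our bound has a different form: it compares a function with its own gradient inside one language, and it allows both laziness and arithmetic on the data.

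## 2 Overview of Lazy Differentiable Programming

### 2.1 Example: A Nonlinear Random Walk

The following program, in the notation of [7], runs in $O(n)$ steps.

```haskell
drift n = do xs <- iid (normal 0 1)
             return (foldl (\s x -> sin (s + x)) 0 (take n xs))
```

With sparse maps, the $i$th state carries $i$ partial derivatives and the next `sin` rescales all of them, for a total of $\Theta(n^2)$. One could build an expression tree and traverse it at the end. But a pure program cannot see sharing, so replacing the step by `sin s + cos s + x` would make this traversal exponential.

### 2.2 A Core Calculus and Its Cost

We use the untyped combinators of the categorical abstract machine [5], with memoizing thunks:

$$
\begin{aligned}
f,g ::={}& \mathsf{id}\mid g\circ f\mid\langle f,g\rangle\mid\mathsf{fst}\mid\mathsf{snd}\mid\mathsf{inl}\mid\mathsf{inr}\mid\mathsf{case}(f,g)\mid\Lambda f\mid\mathsf{app}\\
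&\mid\mathsf{delay}\,f\mid\mathsf{force}\mid\mathsf{const}\mid\mathsf{pos}\mid\mathsf{op}\\
v ::={}& ()\mid r\mid(v,v)\mid\mathsf{inl}\,v\mid\mathsf{inr}\,v\mid[f,v]\mid p .
\end{aligned}
$$

Here $r$ is a real, $[f,v]$ a closure and $p$ a thunk. Programs are applied to values, strictly and from left to right. The less familiar rules are as follows.

- $\mathsf{case}(f,g)$ at $(v,\mathsf{inl}\,u)$ applies $f$ to $(v,u)$. At $(v,\mathsf{inr}\,u)$ it applies $g$.
- $\Lambda f$ at $v$ returns $[f,v]$, and $\mathsf{app}$ at $([f,v],u)$ applies $f$ to $(v,u)$.
- $\mathsf{delay}\,f$ at $v$ returns a new thunk. The first $\mathsf{force}$ of that thunk applies $f$ to $v$, and later ones reuse the result.
- $\mathsf{const}$ returns $()$ or a real literal, and $\mathsf{pos}$ tests whether a real is positive.

The *cost* of a run is the number of applications of combinators. Call-by-need λ-terms compile to this calculus by delaying arguments and constructor fields. A variable becomes a chain of projections, which multiplies the cost by a factor depending only on the program text.

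Recursive functions are defined by self-application. Thus `iid`, Poisson processes and unbounded searches are all available. Cyclic data, such as a list defined in terms of its own memoized cells, is not part of the calculus. It is allowed in §5 and §6.

Each $\mathsf{op}:\mathbb R^2\to\mathbb R$ is *piecewise analytic* in the sense of [13]. That is, the plane is partitioned into countably many sets $\{z\in O_i: h_{i1}(z)\le0,\dots,h_{in_i}(z)\le0\}$, with $O_i$ open and the $h_{ij}$ analytic on $O_i$. On each set, $\mathsf{op}$ agrees with a function analytic on $O_i$. We assume that the partial derivatives of these pieces, and the elementary functions, are available as primitives.

### 2.3 Seeds and Regularity

A *seed* is $q\in\mathbb R^{\mathcal A}$, with $\mathcal A=\{0,1\}^*$ and the product standard normal measure. Rose trees are encoded by first child and next sibling. The seed is presented by thunks $p_a$, where $p_a$ yields $(q_a,(p_{a0},p_{a1}))$ at unit cost. A site $a$ is *visited* if $p_a$ is forced. The visited sites of a terminating run form a finite tree.

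An input is *regular* for a program if, for every $t$, it has an open cylindrical neighbourhood on which:

- the first $t$ steps take the same branches and use the same pieces of the primitives;
- any two reals produced in those steps that agree at the input agree identically.

At a regular input every computed real is locally an analytic function of finitely many coordinates, and the chain rule gives its gradient. The next lemma is an operational form of the analysis in [6, 13]. It applies equally to finitely many real inputs.

**Lemma 1.** *Almost every input is regular.*

*Proof.* An analytic function on an open subset of $\mathbb R^n$ has locally constant sign outside a null set. Indeed, on each component it either vanishes identically or has a null zero set.

Suppose that, up to a null set, the inputs are covered by countably many open cylinders that work for $t$ steps. On each cylinder, the arguments $g$ of the next primitive are analytic. Apply the observation to each $h_{ij}\circ g$ on $g^{-1}(O_i)$. Outside a null set, a whole neighbourhood is then mapped into one piece. Apply it also to the argument of a sign test, and to the differences of the reals computed so far. A countable subcover gives the claim for $t+1$. Finally, discard the null sets for all $t$. ∎

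## 3 Automatic Differentiation with Constant Overhead

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every program $f$ there is a program $\mathsf{grad}\,f$ of the core calculus, of size at most $C_0|f|$, such that, if $f$ returns a real at the seed $q$ in $T$ steps, then $\mathsf{grad}\,f$ returns in at most $C_0T$ steps:*

1. *the same real;*
2. *the tree of sites visited by $f$, with a real label at each site.*

*If $q$ is regular, the labels are the partial derivatives of $f$ at $q$, and all other partial derivatives are zero.*

**The key insight.** A tape ordered by evaluation time has to know who forced a thunk first, which a pure program cannot observe. We attach the tape of a thunk to the place where the thunk was *created*. The backward pass carries a mark from every use of the thunk to that place. An unmarked thunk is skipped, and a marked one is known to be evaluated already.

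Reordering a lazy run in this way is the viewpoint of clairvoyant evaluation [10], and propagating demand backwards goes back to [4]. We take the cotangent of a closure to be that of its environment, as in [15]. The amortization of additions below is that of [19].

### 3.1 The Forward Pass

The program $\mathcal Ff$ does what $f$ does, and returns its result paired with a *tape*.

| Program | Tape |
|---|---|
| $\mathsf{id},\ \mathsf{inl},\ \mathsf{inr},\ \Lambda f$ | `Id` |
| $\mathsf{fst},\ \mathsf{snd}$ | `Fst`, `Snd` |
| $\mathsf{const},\ \mathsf{pos}$ | `Zero` |
| $\mathsf{op}$ | `Op a b`, with `a`, `b` the two partial derivatives |
| $g\circ f$ | `Seq s t`, with `s`, `t` the tapes of $f$, $g$ |
| $\langle f,g\rangle$ | `Par s t`, likewise |
| $\mathsf{case}(f,g),\ \mathsf{app}$ | the tape of the branch or body that is run |
| $\mathsf{delay}\,f$ | `Wait p`, with `p` the new thunk |
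| $\mathsf{force}$ | `Force` |

Closures and thunks hold transformed code, so an evaluated thunk $p$ contains a result and a tape, written `tape p`. The transformed $\mathsf{force}$ returns the result and leaves `tape p` where it is. Seed thunks are given dummy tapes by a lazy map.

Each clause is a fixed context around the transformed subprograms. Hence $\mathcal Ff$ has size $O(|f|)$, forces the thunks corresponding to those forced by $f$, and runs in $O(T)$ steps.

### 3.2 The Backward Pass

A *cotangent* is a finite tree: `Nil`, a real, a pair of cotangents, or `Seen d`. Addition $\oplus$ has unit `Nil`, adds reals, and acts componentwise on pairs and under `Seen`. The following function is evaluated strictly.

```haskell
back Id        d        = d
back Zero      d        = Nil
back Fst       d        = (d, Nil)
back Snd       d        = (Nil, d)
back (Op a b)  Nil      = Nil
back (Op a b)  r        = (a*r, b*r)
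back (Seq s t) d        = back s (back t d)
back (Par s t) Nil      = back s Nil ⊕ back t Nil
back (Par s t) (d, e)   = back s d ⊕ back t e
back Force     d        = Seen d
back (Wait p)  Nil      = Nil
back (Wait p)  (Seen d) = back (tape p) d
```

We say that the last clause *opens* $p$. The program $\mathsf{grad}\,f$ runs $\mathcal Ff$ and applies `back` to its tape and the real $1$.

Fix a terminating forward run. We define when a cotangent *fits* a value of that run.

- `Nil` fits every value, a real fits a real, and pairs fit componentwise.
- $d$ fits $\mathsf{inl}\,v$, $\mathsf{inr}\,v$ and $[f,v]$ if it fits $v$.
- `Seen` $d$ fits a thunk if the thunk was evaluated during the run and $d$ fits its result.

Suppose $d$ fits $v$. Let $d\cdot v$ be the sum, over the real leaves $r$ of $d$, of $r$ times the chain-rule gradient of the matching real in $v$. Let $m(d,v)$ be the set of thunks matched by a `Seen` node. If $d$ and $e$ both fit $v$, then so does $d\oplus e$, and

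$$(d\oplus e)\cdot v=d\cdot v+e\cdot v,\qquad m(d\oplus e,v)=m(d,v)\cup m(e,v).\tag{1}$$

**Lemma 2.** *Consider an application in the run, with argument $v$, result $w$ and tape $t$, and let $d$ fit $w$. Then* `back t d` *terminates without evaluating any new thunk. Its result $e$ fits $v$, and*

$$e\cdot v=d\cdot w,\qquad m(e,v)\cup\mathit{Opened}=m(d,w)\cup\mathit{Forced}.$$

*Here Opened is the set of thunks opened by the call, and Forced is the set of arguments of the* `Force` *nodes that it traverses.*

*Proof.* The run has finitely many applications. We use induction in decreasing order of their starting times.

For `Id`, `Zero`, `Fst` and `Snd` the claims follow from the definitions. For `Op` they are the chain rule. For $\mathsf{case}$ and $\mathsf{app}$, the argument differs from that of the branch or body only by a constructor that fitting ignores, so the induction hypothesis applies directly. For `Seq`, apply it twice in succession. For `Par`, apply it to both components and use (1).

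For `Force`, the argument is an evaluated thunk $p$ with result $w$. So `Seen` $d$ fits $p$, has the same pairing, and adds $p$ to both sides of the second identity.

For `Wait p`, the case of `Nil` is trivial. Otherwise $d$ is `Seen` $d'$. Since this fits $p$, the thunk was evaluated. That evaluation is an application to the same argument $v$, it started later, and $d'$ fits its result. Apply the induction hypothesis to it, and add $p$ to both sides of the second identity. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the whole run with $d=1$. Its result $e$ fits the seed, where each site has a unique position. By the first identity, the real leaves of $e$ are the entries of the chain-rule gradient, with missing leaves read as zero. At a regular seed this is the true gradient.

The second identity reads $m(e,q)\cup\mathit{Opened}=\mathit{Forced}$. The first set contains only seed thunks, and the second only thunks created by the program. So every created thunk in *Forced* is opened, and its tape is traversed.

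Every $\mathsf{force}$ in the run is recorded either in the main tape, or in the tape of a thunk whose first $\mathsf{force}$ started earlier. By induction on starting time, every `Force` node is traversed. Therefore $m(e,q)$ is exactly the visited set.

It remains to count steps. There are at most $T$ tape nodes. Each has at most one parent, if we regard `Wait p` as the parent of `tape p`. So `back` is called at most $T$ times. Each call creates at most three cotangent nodes other than `Nil`, and no cotangent is used twice.

A call of $\oplus$ with a `Nil` argument returns at once. Any other call replaces two nodes by one and makes at most two recursive calls. There are thus at most $3T$ calls of the second kind, and at most $7T$ calls in all. The total cost is $O(T)$ with an absolute constant. ∎

## 4 Lazy HMC with Constant Overhead

Cheap gradients do not yet give a cheap sampler. In lazy HMC every site moves at every leapfrog step, so a site that has been idle for a long time has many suspended updates. We remove them with time stamps, as is customary in sparse optimization. Here this relies on Gaussian conditioning and on the visited sets of Theorem 1.

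Let $f$ compute the log-likelihood, and assume that its evaluations terminate. Write position and momentum as $z=q+ip$. In both lazyHMC1 and lazyHMC2 [6], a leapfrog step consists of a kick $z\mapsto z+i\kappa\nabla f(q)$, the rotation $z\mapsto e^{-i\theta}z$, and a second kick. The constant $\kappa$ is $\tan(\theta/2)$ or $\theta/2$ respectively.

An iteration draws a normal momentum, takes $L$ steps, and accepts or rejects. The parameters $\theta,L$ may be redrawn independently each time. The chain starts from a draw of the prior.

The *record* of an iteration consists of $\theta$, $L$, the set $V$ of sites visited at the $L+1$ positions, the initial values $z_a$ for $a\in V$, and the decision. It determines everything that $f$ computes in that iteration.

**Theorem 2.** *For lazyHMC1 and for lazyHMC2 there is a program of the core calculus, supplied with fresh random seeds at each iteration, whose sequence of records has exactly the same law as that of the sampler. Each of its iterations takes $O(T_0+\dots+T_L)$ steps, where $T_j$ is the cost of $f$ at the $j$th position. The implied constant is absolute.*

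*Proof.* **The conditional law.** Consider the original sampler between two iterations. For a site $a$ that has been visited, let $x_a$ be its position at the end of the last iteration that visited it. Let $\rho_a$ be the product of $\cos(L\theta)$ over the accepted iterations since then. For a site never visited, put $x_a=\rho_a=0$. We claim that, given the records so far, the coordinates of the position are independent, with

$$q_a\sim\mathcal N(\rho_ax_a,\,1-\rho_a^2).\tag{2}$$

This holds initially. An iteration reveals pairs $(q_a,p_a)$ one at a time, and the next address is determined by the pairs already revealed. The acceptance probability also depends only on revealed pairs. So, given the new record, the unrevealed pairs keep their independent laws.

An unrevealed site receives no kick. It is unchanged on rejection, and becomes $\cos(L\theta)q_a+\sin(L\theta)p_a$ on acceptance. This has law (2) with $\rho_a$ multiplied by $\cos(L\theta)$. A revealed site satisfies (2) with $\rho_a=1$. The claim follows.

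**The program.** We store a finite tree containing $x_a$ and a time stamp for every site visited so far. The stamp consists of the number of zero factors $\cos(L\theta)$ among the accepted iterations, and the product of the nonzero ones. Comparing it with the current stamp gives $\rho_a$ in constant time.

At the start of an iteration, zip the store lazily with two fresh normal trees $\xi,\eta$, forming

$$Z_a=\rho_ax_a+\sqrt{1-\rho_a^2}\,\xi_a+i\eta_a .$$

By (2), this has the conditional law of the original initial state. Keep the kicks in a finite tree $\Delta$, initially empty. For $j=0,\dots,L$, run $\mathsf{grad}\,f$ on the lazy tree

$$q^{(j)}=\operatorname{Re}\big(e^{-ij\theta}(Z+\Delta)\big).$$

Then add $i\kappa e^{ij\theta}\nabla f(q^{(j)})$ to $\Delta$, once if $j\in\{0,L\}$ and twice otherwise. Keep visited sites in $\Delta$ even when their entry is zero, so that its final domain is $V$.

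These are the leapfrog equations in a rotating frame. The logarithm of the acceptance ratio of [6] is

$$f(q^{(L)})-f(q^{(0)})-\tfrac12\sum_{a\in V}\big(|Z_a+\Delta_a|^2-|Z_a|^2\big).$$

After deciding, update the stamp and write the resulting positions on $V$ into the store. The next record has the correct conditional law, so induction gives equality of the joint laws.

**The cost.** Forcing a node of $q^{(j)}$ costs $O(1)$. Its gradient costs $O(T_j)$, and merging it into $\Delta$ touches only the sites of that evaluation. The set $V$ is closed under prefixes, so the acceptance ratio and the store update cost $O(|V|)$. Both finite trees are updated strictly and share their untouched subtrees. No suspended work passes to the next iteration. ∎

## 5 Streams of Gradients Are Not Cheap

Theorem 1 retraces the whole run. A program with many outputs cannot afford that for each of them. We now show that there is no general substitute. Logarithms are to base two.

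### 5.1 Example: Minibatches in a Sparse Gaussian Model

Let $\ell$ be a large power of two, and put

$$M=2^\ell,\qquad k=2^{\ell/16},\qquad K=k/\ell,\qquad R=M\ell^2/k .$$

A *table* $c:\{0,1\}^\ell\times[\ell]\to[k]$ has $M$ rows, each listing $\ell$ cluster labels. A *batch* $w=(a_1,\dots,a_K)$ is a sequence of row indices, $k$ bits in all. Concatenating these rows gives a map $c_w:[k]\to[k]$. For cluster means $q\in\mathbb R^k$ and observations $y\in\mathbb R^k$, the log-likelihood of the batch is

$$\lambda(q;w,y)=-\tfrac12\sum_{t=1}^k\big(y_t-q_{c_w(t)}\big)^2 .$$

The input consists of $\ell$ in unary, the vector $q$, the table in binary, and $R$ pairs $(w,y)$. Counting each bit and each real as one symbol, its length is $N=\Theta(kR)$, and $\log N=\Theta(\ell)$.

In each *round*, a program reads a pair and then writes its answer, before reading the next pair. For the problem VALUE the answer is $\lambda$. For GRADIENT it is the $k$ entries of $\nabla_q\lambda$, in order.

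### 5.2 Write-Once Machines

A *write-once machine* is a deterministic finite program with finitely many registers. A register holds nil or a node. A node is either a real, or a cell with a tag from a finite set and two fields, each holding nil or a node. In one step the machine can:

- copy a register, allocate a cell, or load a field;
- store a node into a field that is currently nil;
- apply one of finitely many piecewise analytic primitives, creating a new real node;
- branch on a tag, on nil, on pointer equality, or on the sign of a real;
- read or write one symbol.

These machines run every fixed pure lazy program over algebraic data types with constant overhead, by following an abstract machine such as Sestoft's [17]. Environments and the stack are immutable lists. A thunk has its closure in one field, and its result is stored in the other when it is evaluated. For a cyclic definition, the cells are allocated first and their closure fields filled afterwards.

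Even the inspection of thunks is covered, as a test for nil. As in [16], arrays with constant-time indexing are not part of the model.

**Theorem 3.**

1. *A pure program solves* VALUE *in $O(N)$ steps.*
2. *For every write-once machine that solves* GRADIENT *there is $\varepsilon>0$ such that, for all large $\ell$, some input takes at least $\varepsilon N\log N/(\log\log N)^2$ steps.*

*Proof of (1).* Put the $q_j$ at the leaves of a binary tree. While reading the table, replace each label by a pointer to its mean, at constant cost per bit. Store the rows at the leaves of a tree of depth $\ell$. Finding and scanning a row then takes $O(\ell)$ steps, so a round takes $O(k)$. ∎

With a mutable accumulator beside each mean, the same program would solve GRADIENT in linear time.

**The key insight.** To compute the gradient quickly, observations in the same cluster must meet at a cell that can be reached from many rows. A write-once cell can serve this purpose in at most two rounds, and few cells can be so widely reachable. We turn this into a compression argument: a fast machine would give short descriptions of most tables.

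Fix a machine. Implied constants may depend on it. Fix $1\le C\le\ell$, and call a table *fast* if all inputs with that table take at most $CkR$ steps.

Let $c$ be fast. There are finitely many sequences of batches, so by Lemma 1 we can fix all the real inputs to be regular for each sequence.

### 5.3 A Round That Is Cheap for Every Batch

View a heap $H$ as a directed graph, whose edges are its non-nil fields. Define

$$\beta_H(x)=\sum_{j\ge0}4^{-j}\,\#\{\text{directed walks of length $j$ in $H$ that end at }x\}.$$

At most $2^j$ walks of length $j$ start at any node, so $\sum_x\beta_H(x)\le2|H|$. Edges are never removed, so $\beta_H(x)$ can only grow during a run.

Consider a round that starts with heap $H$ and reads the batch $w$. Let $W(w)$ be the set of cells of $H$ that receive a store in the round. The *charge* of $w$ is the number of steps in the round plus $\sum_{x\in W(w)}\beta_H(x)$.

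**Lemma 3.** *There is a reachable state at the start of a round from which every batch has charge at most $B=5Ck$. Its heap has fewer than $2^{2\ell}$ nodes.*

*Proof.* In each round, supply a batch of largest charge. The run creates at most $S=CkR\le M\ell^3<2^{2\ell}$ nodes, and each receives at most two stores. Bounding $\beta$ by its value in the final heap, the charges sum to at most $S+4S$. So in some round the largest charge is at most $5S/R$. ∎

Fix this state and its heap $H$, and write $\beta=\beta_H$.

The *circuit* of a batch is the following unweighted acyclic graph. Its vertices are the real nodes created in the round, together with $k$ output vertices. Its inputs are the nodes read for $y_1,\dots,y_k$. An edge leads to the result of each primitive from each argument created in the round. An edge also leads to the $j$th output from the $j$th real written, if that real was created in the round. There are at most $3B$ edges.

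Reals in $H$ do not depend on this round's $y$. Weight each primitive edge by the corresponding partial derivative, and each output edge by one. By regularity, the sum of the weights of the paths from input $t$ to output $j$ is

$$\frac{\partial}{\partial y_t}\frac{\partial\lambda}{\partial q_j}=\begin{cases}1&\text{if }c_w(t)=j,\\0&\text{otherwise.}\end{cases}\tag{3}$$

### 5.4 Describing Circuits and Permutations

The instructions executed in a round do not determine its circuit, because two old pointers may lead to the same updated cell. Such coincidences are the source of the speed-up in [3]. The next lemma limits the information that they can carry.

**Lemma 4.** *There are a set $\mathcal W$ of at least $2^{k-10k/\ell}$ batches and a common string of $O(\ell\sqrt M)$ bits, given which the circuit of any $w\in\mathcal W$ can be described in $O(B\log^2\ell)$ bits. The decoder depends only on the machine and on $\ell$.*

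The idea is to separate the coincidences into small clusters, which are cheap to describe, and a remainder that lies near a few landmark cells. Many batches share their landmarks, so the heap around these need only be described once. The full proof is in Appendix A.

We must also allow for arithmetic. The weights in (3) may depend on the table, so one circuit could implement many maps.

**Lemma 5.** *Consider an acyclic graph with $E$ edges, a set $I$ of inputs and a set $J$ of outputs, where $|I|=|J|\le2^r$. As the real edge weights vary, the $J\times I$ matrix of path sums takes at most $(r+1)^E$ values that are permutation matrices.*

*Proof.* Write $A(z)$ for the matrix at weights $z$. Give the elements of $J$ distinct $r$-bit names, and let $J_b$ consist of those whose $b$th bit is one. For a bijection $\pi:I\to J$, put

$$Q_\pi(z)=\prod_{b=1}^r\det A(z)\big[J_b,\ \pi^{-1}(J_b)\big].$$

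If $A(z)$ is the matrix of a bijection $\pi'$, the $b$th factor is nonzero exactly when $\pi'^{-1}(J_b)=\pi^{-1}(J_b)$. So $Q_\pi(z)\neq0$ exactly when $\pi=\pi'$. The polynomials $Q_\pi$ of the attainable bijections are therefore linearly independent.

A path uses an edge at most once. Hence $A$ is affine in each weight, with a coefficient matrix of rank at most one. Every minor thus has degree at most one in each weight, and $Q_\pi$ has degree at most $r$ in each. Such polynomials form a space of dimension $(r+1)^E$. ∎

This use of linear independence follows the method of [14] for counting zero-patterns.

### 5.5 Proof of the Lower Bound

*Proof of Theorem 3(2).* Call a table *spread* if any $K/2$ distinct rows contain at least $k/16$ distinct labels. These rows have $k/2$ entries. A union bound over the rows and the set of labels shows that a uniform random table fails to be spread with probability at most

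$$M^{K/2}\,2^k\,16^{-k/2}=2^{-k/2}.$$

We give a short description of any table $c$ that is fast and spread. It begins with the common string of Lemma 4 and continues with $M^{3/4}/K$ stages. Each stage adds $K/2$ rows to a set $A$, initially empty. Thus $|A|\le M^{3/4}$ throughout.

Suppose that a batch has fewer than $K/2$ distinct rows outside $A$. Then at least $K/2$ of its positions hold a row that is in $A$ or occurs earlier in the batch. The number of such batches is at most

$$2^K\,(2M^{3/4})^{K/2}\,M^{K/2}\le2^{2k/\ell+7k/8}<|\mathcal W|.$$

So some $w\in\mathcal W$ has $K/2$ distinct rows outside $A$. Add these rows to $A$. Since $c$ is spread, there is a set $I$ of $k/16$ positions, all coming from these rows, on which $c_w$ is injective. Let $J=c_w(I)$.

By (3), the circuit of $w$ attains the bijection $c_w|_I:I\to J$. We write down:

- $w$, $I$ and $J$, in $3k$ bits;
- the circuit, in $O(B\log^2\ell)$ bits by Lemma 4;
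- the index of the bijection among those attainable, in $O(B\log\ell)$ bits by Lemma 5.

This takes at most $\gamma Ck\log^2\ell$ bits, for a constant $\gamma\geq1$ depending on the machine. It determines $k/16$ entries of the table not determined before, whose plain listing would take $k\ell/256$ bits. After the last stage we list the remaining entries plainly.

Now take $C=\ell/(512\gamma\log^2\ell)$, which lies in $[1,\ell]$ for large $\ell$. Each stage saves at least $k\ell/512$ bits, for a total of $M^{3/4}\ell^2/512$. The common string costs only $O(\ell\sqrt M)$. For large $\ell$, the description therefore has at most $M\ell\log k-2$ bits.

Fewer than half of all tables have descriptions this short, while more than half are spread. So some table is not fast, and some input takes more than $CkR=\Omega(N\log N/(\log\log N)^2)$ steps. ∎

## 6 A Pure Numeric Type with Logarithmic Overhead

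Theorem 3 applies in particular to every pure numeric type that could replace the sparse maps of [6]. We finish by giving one that nearly attains the bound. At a regular input, the value of a number can serve as its identity, which makes enough sharing visible. The idea is related to value numbering by random interpretation [9].

**Proposition 1.** *There is a pure numeric type with constant-time arithmetic that has the following property in every lazy program, with or without cyclic definitions. At a regular input, the gradient of any computed number can be listed in $O(n\log(n+1))$ steps, where $n$ counts the operations and inputs on which that number depends.*

*Proof.* A number stores its value, its height, and its arguments with their partial derivatives. Inputs and constants have height zero, and inputs also store their address. Any other number has height one more than its highest argument.

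To find a gradient, keep a balanced search tree keyed by the pair (height, value). Each key holds a representative number and a coefficient. Start with the given number and coefficient one. Repeatedly remove the largest key of positive height and insert the arguments of its representative, with coefficients given by the chain rule. If a key is already present, add the coefficients.

At a regular input, numbers with equal values have equal gradients. So the sum of coefficient times gradient over the tree is invariant. Arguments have smaller height, so each of the at most $n$ keys is removed at most once. At the end only inputs and constants remain, and the coefficients of the inputs are the partial derivatives. ∎

Each log-likelihood in §5.1 has $n=O(k)$. Running the VALUE program at this type, and sorting each gradient by address, solves GRADIENT almost everywhere in $O(N\log N)$ steps. The proof of Theorem 3 uses correctness only almost everywhere, so the two bounds apply to the same problem.

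**Conclusion.** For a single gradient in the core calculus, and hence for lazy HMC, purity costs only a constant factor. For a stream of gradients over shared data, its worst-case cost is logarithmic up to a factor $(\log\log N)^2$.

All these results use exact real arithmetic, and we have not measured an implementation. Proposition 1 in particular would need protection against accidental equality in floating point. We leave open whether the doubly logarithmic gap can be closed, and whether Theorem 1 extends to cyclic definitions. We also leave open whether a linear-size pure transformation can keep an absolute constant when every variable access has unit cost, as in [19].

## References

1. W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
2. B. van den Berg, T. Schrijvers, J. McKinna and A. Vandenbroucke. Forward- or reverse-mode automatic differentiation: what's the difference? *Sci. Comput. Program.* 231, 2024.
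3. R. Bird, G. Jones and O. de Moor. More haste, less speed: lazy versus eager evaluation. *J. Funct. Program.* 7(5), 1997.
4. B. Bjerner and S. Holmström. A composition approach to time analysis of first order lazy functional programs. *FPCA*, 1989.
5. G. Cousineau, P.-L. Curien and M. Mauny. The categorical abstract machine. *Sci. Comput. Program.* 8, 1987.
6. M.-N. Crăciun, C.-H. L. Ong, T. Schrijvers and S. Staton. LazyHMC: Hamiltonian Monte Carlo simulation for lazy, infinite dimensional probabilistic programs. *PACMPL* 10(ICFP), 2026. arXiv:2608.08588.
7. S. Dash, Y. Kaddar, H. Paquet and S. Staton. Affine monads and lazy structures for Bayesian programming. *PACMPL* 7(POPL), 2023.
8. C. Elliott. The simple essence of automatic differentiation. *PACMPL* 2(ICFP), 2018.
9. S. Gulwani and G. Necula. Global value numbering using random interpretation. *POPL*, 2004.
10. J. Hackett and G. Hutton. Call-by-need is clairvoyant call-by-value. *PACMPL* 3(ICFP), 2019.
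11. M. Huot and A. Shaikhha. Denotationally correct, purely functional, efficient reverse-mode automatic differentiation. arXiv:2212.09801, 2022.
12. F. Krawiec, S. Peyton Jones, N. Krishnaswami, T. Ellis, R. Eisenberg and A. Fitzgibbon. Provably correct, asymptotically efficient, higher-order reverse-mode automatic differentiation. *PACMPL* 6(POPL), 2022.
13. W. Lee, H. Yu, X. Rival and H. Yang. On correctness of automatic differentiation for non-differentiable functions. *NeurIPS*, 2020.
14. L. Rónyai, L. Babai and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14, 2001.
15. B. Pearlmutter and J. Siskind. Reverse-mode AD in a functional framework: lambda the ultimate backpropagator. *TOPLAS* 30(2), 2008.
16. N. Pippenger. Pure versus impure Lisp. *TOPLAS* 19(2), 1997.
17. P. Sestoft. Deriving a lazy abstract machine. *J. Funct. Program.* 7(3), 1997.
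18. T. Smeding and M. Vákár. Parallel dual-numbers reverse AD. arXiv:2207.03418.
19. T. Smeding and M. Vákár. Efficient CHAD. *PACMPL* 8(POPL), 2024. arXiv:2307.05738.
20. B. Awerbuch. Complexity of network synchronization. *J. ACM* 32(4), 1985.
21. D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.* 201, 2015.

## A Proof of Lemma 4

We combine ball growing [20] with a counting scheme in the style of the container method [21]. Fix a batch $w$, and put $D=\lfloor\ell/(60\log\ell)\rfloor$. Recall that $B\le5\ell k$. All inequalities are for large $\ell$.

### A.1 Tokens and Aliases

We give a name to each value handled during the round. A node created in the round is named by its creation step. A node of $H$ is named by a *token*, which is a register together with a word over the two field names.

Initially, each non-nil register is named by itself and the empty word. Loading a field that was non-nil in $H$ appends that field to the token. Copying, allocating and storing carry names along unchanged, and loading a field filled during the round returns the name that was put there.

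The tokens that arise form a binary forest $F$ with $O(1)$ roots, and $|F|\le2B$. Write $\phi(a)$ for the node of $H$ named by the token $a$. Call $a$ *marked* if $\phi(a)\in W(w)$. Two marked tokens are *aliases* if they name the same node.

The *transcript* lists the instructions executed. For each load, it also says whether the field was non-nil in $H$, was filled during the round, or is nil. It has $O(B)$ bits.

The transcript and the alias relation allow the round to be replayed on names. The only non-immediate case is a load from an old cell whose field was filled during the round. That load returns the name put there by the unique store to the same field through the same token or an alias. The replay determines the circuit. So it suffices to describe $F$ and its alias relation.

### A.2 Landmarks

Let $\Gamma$ be the undirected graph on $F$ that joins parents to children and aliases to each other. Call a token *rich* if its ball of radius $D$ in $\Gamma$ contains at least $\ell^4$ tokens. Choose a maximal set $P_0$ of rich tokens whose balls of radius $D$ are pairwise disjoint. Then $|P_0|\le2B/\ell^4$, and every rich token is within distance $2D$ of $P_0$.

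Call $x\in W(w)$ *heavy* if $\beta(x)>\ell^4$. The bound on the charge shows that there are at most $B/\ell^4$ heavy nodes, and that each has $\beta(x)\le B$.

The *landmark set* $P\subseteq H$ consists of the heavy nodes, and of the nodes $\phi(a)$ where $a$ is at most $3D$ generations above a token of $P_0$, including that token itself. Thus

$$|P|\le(6D+3)B/\ell^4\le5k/\ell^2 .$$

Since $|H|<2^{2\ell}$, there are at most $2^{10k/\ell}$ possible landmark sets. Hence a set $\mathcal W$ of at least $2^{k-10k/\ell}$ batches has the same $P$.

### A.3 The Common String

A *zigzag* in $H$ starts in $P$ and makes moves of total length at most $3D$. A move either follows one edge forwards, or *climbs* backwards along a directed walk of positive length. A climb may start only at a node with $\beta\le\ell^4$, except that the first move may climb from a node with $\beta\le B$.

Let $Z$ be the set of endpoints of zigzags. It depends on the batch only through $P$.

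There are at most $4^j\beta(x)$ climbs of length $j$ from $x$. Each unit of length is a forward move, the start of a climb or the continuation of a climb, so there are at most $3^{3D+1}$ patterns of moves. For a given start and pattern there are at most $B(4\ell^4)^{3D}$ zigzags. Therefore

$$|Z|\le3B\,|P|\,(12\ell^4)^{3D}\le k^3\ell^{15D}\le2^{3\ell/16+\ell/4}\le\sqrt M .$$

Give the nodes of $H$ identifiers of $2\ell$ bits. The common string lists each node of $Z$ with the contents of its fields in $H$, if it has any. Its length is $O(\ell\sqrt M)$.

**Claim.** *If a token $a$ is within distance $3D$ of $P_0$ in $\Gamma$, then $\phi(a)\in Z$.*

*Proof.* Take a shortest path $a_0,\dots,a_n=a$ from $P_0$. Each step goes up to a parent, down to a child, or across to an alias. An up step never follows a down step, because that would repeat a token.

Let $s$ be the index at which the initial run of up steps ends, or the last index at which $\phi(a_s)$ is heavy, whichever is later. Then $\phi(a_s)\in P$.

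Apply $\phi$ to the path from $a_s$ onwards. Down steps become forward moves, alias steps stay in place, and maximal runs of up steps become climbs. A run of up steps can start at $s$ only if $\phi(a_s)$ is heavy. It is then the first move, and starts where $\beta\le B$. Any later run starts just after an alias step, at a marked token whose node is not heavy, so it starts where $\beta\le\ell^4$. The image is therefore a zigzag. ∎

### A.4 A Small Separator

One of the $D$ spheres around $P_0$ in $\Gamma$, with radii $2D+1,\dots,3D$, has at most $2B/D$ tokens. Put that sphere into a set $X$, and let $U$ be the set of tokens strictly inside it. If $P_0$ is empty, take both sets to be empty. The set $U$ contains every rich token, and $\phi(U)\subseteq Z$ by the claim.

Delete $U$ and $X$ from $\Gamma$. Around any remaining token, the ball sizes in the remaining graph satisfy $1=b_0\le\dots\le b_D<\ell^4$. So $b_{j+1}\le\ell^{4/D}b_j$ for some $j<D$. Remove the ball of radius $j$ as a *cluster*, and move the next sphere into $X$. Repeat until no token remains.

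Each cluster has fewer than $\ell^4$ tokens. No edge of $\Gamma$ joins two different clusters, or a cluster to $U$. Moreover,

$$|X|\le2B/D+2B\,(\ell^{4/D}-1)=O\big(B\log^2\ell/\ell\big).$$

### A.5 The Description

First we give the transcript, the forest $F$, and flags saying which tokens are marked, in $U$, or in $X$. This takes $O(B)$ bits.

Deleting $X$ cuts the forest into at most $2|X|+O(1)$ subtrees, each contained in $U$ or in one cluster. We add the following data.

1. For each subtree in $U$, the identifier of the node named by its root, in $2\ell$ bits. Since $\phi(U)\subseteq Z$, the common string then determines $\phi$ on the whole subtree. This gives all aliases within $U$.
2. For each other subtree, the number of its cluster, in $O(\ell)$ bits.
3. For each marked token in a cluster, the number of its alias class within that cluster, in $O(\log\ell)$ bits.
4. For each marked token in $X$, a fixed representative of its alias class, chosen outside $X$ when possible, in $O(\ell)$ bits.

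Aliases are adjacent in $\Gamma$. So two aliases outside $X$ lie both in $U$ or both in one cluster, and items 1–3 determine the relation outside $X$. Item 4 completes it.

The total length is $O(B\log\ell+(|X|+1)\ell)=O(B\log^2\ell)$. By §A.1, this determines the circuit of $w$. ∎
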